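\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Call}{\mathscr{C}}
\newcommand{\Clin}{\mathscr{C}_{\mathrm{lin}}}
\allowdisplaybreaks

\begin{document}
\title{When Is Symmetric Retrieval Optimal?\\
Private Information Retrieval on Forests with Many Files per Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ servers that form a graph with $r$ files on each edge. Meel \emph{et al.} lift symmetric schemes for $r=1$ to every $r$, which on a forest without isolated vertices gives rate $1/(N(1-2^{-r}))$. We ask whether increasing $r$ eventually makes this rate optimal, even where it is far from optimal at $r=1$. Let $\ell$ be the largest number of leaves adjacent to one vertex of the forest. We prove that the lifted rate is exactly the capacity of linear schemes when $r\ge 2\ell+2$, and that a linear scheme beats it when $r\le 2\ell-6$. For arbitrary schemes and $r\ge 20\ell^2$, we prove that the optimal download is $N-N(1+O(\ell^2/r))2^{-r}$ files. The upper bounds rest on a refinement of the two-server Sun--Jafar converse, whose proof for nonlinear schemes uses a non-Shannon information inequality.
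\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one file from several servers, none of which may learn which file it is. The rate of a scheme is the file size divided by the download, and the capacity is the supremum of the rates. Sun and Jafar \cite{SJ17} found the capacity when every server stores every file.

In the graph-based model of \cite{RTY}, the servers are vertices and each file is stored at the two ends of an edge. Capacities are known for cycles \cite{BU19}, paths \cite{Kong} and the star with four leaves \cite{YJ23}, and general bounds appear in \cite{SGT23,Kong,Ge}. Meel, Kong, Maranzatto, Tamo and Ulukus \cite{Meel} studied the multigraph $G^{(r)}$, which has $r$ files on each edge of a graph $G$. They say that a scheme for $G$ has the \emph{symmetric retrieval property} (SRP) if each of the two servers holding the desired file supplies half of it. They lift any such scheme of rate $R$ to a scheme for $G^{(r)}$ of rate $R/(2-2^{1-r})$, and show that the result is optimal on paths with an even number of vertices. Further bounds for multigraphs are given in \cite{Kong,Ge,SK}.

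Symmetry can be expensive. It forces each of the $N$ servers to send at least half a file, whereas a star with $n=N-1$ leaves has capacity of order $1/\sqrt n$ when $r=1$ \cite{SGT23}. As $r\to\infty$, the capacity and the lifted rate of the star both tend to $1/N$ \cite{JJ,Kong}. Hence the quantity at stake is the \emph{saving}, the amount by which the optimal download falls short of $N$ files. The lift saves $(n+1)2^{-r}$. The upper bound of \cite{Meel} allows a saving of more than $n-1$. The asymmetric-traffic converse of \cite{BUasym}, applied to one edge with $r\ge n$, still allows $2^{n}2^{-r}$. So these results do not decide whether it always pays to move load from the leaves to the center.

In this work, we ask whether multiplicity alone makes the symmetric scheme optimal, and how much multiplicity is needed. For a forest, the answer is governed by the largest number $\ell$ of leaves adjacent to one vertex. First, we construct a linear scheme that beats the lift whenever $r\le2\ell-6$. Next, we prove that no linear scheme beats it when $r\ge2\ell+2$. This gives the exact linear capacity of every forest for all but finitely many $r$. For arbitrary schemes and $r\ge20\ell^2$, we show that the saving is at most $1+7\ell^2/r$ times that of the lift. For the star, this replaces the coefficient $2^n$ above by its true limit $n+1$. Our upper bounds apply to all graphs, but on a graph with a cycle the lift is suboptimal for large $r$.

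The main tool is an inequality for two servers: if a scheme has nearly optimal download, then a single answer cannot reveal much more about a single file than it does in the scheme of \cite{SJ17}. The linear version uses a rank inequality of Ingleton type; Ingleton's inequality was applied to the storage cost of PIR in \cite{SJmulti,TSCstorage}. The general version uses the copy construction of Zhang and Yeung \cite{ZY} with many copies, in the spirit of Mat\'u\v{s} \cite{Matus}.

\section{Problem Formulation}
Let $G=(V,E)$ be a simple graph on $N$ vertices. Throughout, no vertex is isolated. Each edge $e$ carries $r$ files $W_e=(W_{e,1},\dots,W_{e,r})$, stored by the two servers at its ends. The files are independent and uniform on $\mathbb F_q^L$. We measure entropy in units of one file, so $H(W_{e,j})=1$.

To retrieve the file with index $\theta\in E\times[r]$, the user draws queries $\mathcal Q=(Q_v)_{v\in V}$ independently of the files. Server $v$ returns an answer $A_v$ determined by $Q_v$ and the files it stores. The requirements are
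\begin{align}
&\textbf{[Reliability]}\quad H(W_\theta\mid (A_v)_{v\in V},\mathcal Q)=0,\\
&\textbf{[Privacy]}\quad \text{each $Q_v$ has the same law for all $\theta$.}
\end{align}
The \emph{download} is $\sum_vH(A_v)$, and the rate is its reciprocal. The capacity $\Call(G^{(r)})$ is the supremum of the rate over all schemes and all $L$. A scheme is \emph{linear} if, for every value of $Q_v$, the answer $A_v$ is an $\mathbb F_q$-linear function of the files. The supremum over linear schemes is $\Clin(G^{(r)})$. As in \cite{Meel}, we take $q=2$, although our upper bounds hold for every $q$.

In our schemes, a server returns a random but bounded number $M$ of sums of files. Then $H(A_v)\le\mathbb E[M]+O(1/L)$, so it suffices to count the expected number of sums.

A \emph{leaf} is a vertex of degree one, and $\ell=\ell(G)$ is the largest number of leaves adjacent to one vertex. For $T\subseteq[r]$, let $W_{e,T}=\sum_{j\in T}W_{e,j}$. When the user \emph{asks $T$} of server $v$, the server returns $\sum_{e\ni v}W_{e,T}$, or nothing if $T=\emptyset$.

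\section{A Lower Bound on the PIR Capacity}
\subsection{Motivating Example}
Take the star with four leaves and $r=2$, where the lift downloads $15/4=240/64$ files. Let $a_i,b_i$ be the files of leaf $i$ in a random order, chosen independently for each leaf. Put $a=\sum_ia_i$ and $b=\sum_ib_i$. Suppose that the desired file $w$ is at leaf $1$, whose other file is $w'$. Table~\ref{tab:ex} lists the answers. Leaves $3$ and $4$ are treated like leaf $2$.

\begin{table}[h]
\centering
\caption{Answers for the star with four leaves and $r=2$.}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|}
\hline
$64\cdot$Prob. & Center & Leaf 1 & Leaf 2\\\hline
15 & $a+b$ & $w'$ & $a_2+b_2$\\
2 & $a,\ b$ & none & $a_2$ if $a_1=w$, else $b_2$\\
20 & $a$ & $a_1+w$ & $a_2$\\
4 & $a+a_1$ & $w$ & none\\
4 & $a+a_2$ & $a_1+w$ & none\\
4 & $a+a_3$ & $a_1+w$ & $a_2$\\
4 & $a+a_4$ & $a_1+w$ & $a_2$\\
10 & none & $w$ & none\\
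1 & none & $w$ & $a_2+b_2$ (unused)\\\hline
\end{tabular}
\end{table}

When $a_1=w$, the sum $a_1+w$ is zero and is not requested. In every row the user recovers $w$, and the center's query does not depend on $\theta$. Every leaf sends each of its files with probability $15/64$, their sum with probability $16/64$, and nothing otherwise. So the scheme is private, and it downloads $(55+4\cdot46)/64=239/64$ files. The center pays once for a reduction that every leaf enjoys. In general, its payment grows with $r$, while the benefit grows with $\ell$.

\subsection{General Scheme for Forests}
\begin{theorem}\label{thm:lower}
Let $G$ be a forest. Then $1/\Clin(G^{(r)})\le N(1-2^{-r})$ for every $r\ge1$. If $r\le2\ell-6$, then
\begin{equation}\label{eq:better}
\frac1{\Clin(G^{(r)})}\le N(1-2^{-r})-\frac{r(2\ell-r-5)}{8\ell}\,2^{-r}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\theta=(f,j)$. Deleting $f$ splits its component into two trees. Choose $T\subseteq[r]$ uniformly. Ask $T\triangle\{j\}$ of all servers in one of these trees, and $T$ of all other servers. The answers add up to $W_{f,j}$. Each server sees a uniform set and is silent with probability $2^{-r}$. This proves the first claim.

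Now let $r\le 2\ell-6$, and let $c$ be adjacent to $\ell$ leaves. We may assume that $G$ is a tree. Indeed, the other components can use the scheme above, with an arbitrary file retrieved in each component that does not hold $W_\theta$.

Call the $\ell$ edges from $c$ to leaves \emph{spokes}, and the other edges at $c$ \emph{branches}. For an edge $e$ at $c$, let $V_e$ be the component of $G-c$ to which it leads. Let $e^*$ be the edge at $c$ such that $f=e^*$ or $f$ lies in $V_{e^*}$. A \emph{row} is a family of sets $(T_e)_{e\ni c}$, and $c$ answers it with $\sum_eW_{e,T_e}$. We call $2^r$ times a probability a \emph{weight}, and put
\[
\gamma=\frac1{4\ell},\qquad \varphi=2r\gamma .
\]
The user draws the query of $c$ from Table~\ref{tab:types}. Given the type, all choices are uniform and independent across edges. The weights are nonnegative and add up to $2^r$.

\begin{table}[h]
\centering
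\caption{Queries to the server $c$.}
\label{tab:types}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|p{4.6cm}|c|}
\hline
Type & Rows & Weight\\\hline
$0$ & none & $1-\gamma-\varphi$\\
$1$ & one row of singletons & $r-(\ell-1)\varphi$\\
$1_e$ & as type $1$, but with $T_e=\emptyset$ (one type for each spoke $e$) & $\varphi$\\
$2$ & one row of $2$-sets & $\binom r2(1-\gamma)$\\
$2'$ & a row of $2$-sets, then a row that keeps one of the two elements on each spoke and is empty on branches & $\binom r2\gamma$\\
$k$ & one row of $k$-sets, $3\le k\le r$ & $\binom rk$\\
$*$ & $r$ rows, which list the $r$ singletons in random order on each spoke and are empty on branches & $\gamma$\\\hline
\end{tabular}
\end{table}

The user then selects a row $(T_e)$ whose answer she knows. She takes the first row, or the empty row in type $0$, with the following exceptions.
\begin{itemize}
\item Suppose $e^*$ is a spoke. In type $1_{e^*}$, she takes the empty row. In type $*$, she takes the row with $T_{e^*}=\{j\}$. In type $2'$, if the $2$-set on $e^*$ contains $j$, she takes the second row or the symmetric difference of the two rows, whichever has $T_{e^*}=\{j\}$.
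\item Suppose $e^*$ is a branch. She takes the empty row in type $*$. In type $1$, she takes the empty row with probability $\varphi/(r-(\ell-1)\varphi)$, which is at most one since $\ell\varphi=r/2$.
\end{itemize}
She asks $T_e$ of every server in $V_e$, except that the servers separated from $c$ by $f$ are asked $T_{e^*}\triangle\{j\}$.

\emph{Reliability:} For $e\ne e^*$, the answers from $V_e$ add up to $W_{e,T_e}$. Those from $V_{e^*}$ add up to $W_{e^*,T_{e^*}}+W_{f,j}$. Adding the answer to the selected row leaves $W_{f,j}$. If $e\ne e^*$ and $T_e=\emptyset$, then nothing is needed from $V_e$. In that case the user may ask a dummy set there and discard the answers.

\emph{Privacy:} The query of $c$ does not depend on $\theta$. We show that the servers behind a branch can be given a uniform set, and the leaf on a spoke a set with weights
\[
\mu(\emptyset)=1+r\gamma,\quad \mu(\{k\})=1-\gamma,\quad \mu(T)=1\ \ (|T|\ge2).
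\]
If $e^*$ is a spoke, then $T_{e^*}$ has weight $1-\gamma$ at $\emptyset$ and at each pair $\{j,k\}$, weight $1+(r-1)\gamma+\gamma$ at $\{j\}$, and weight $1$ elsewhere. So $T_{e^*}\triangle\{j\}$ has weights $\mu$. If $e^*$ is a branch, then $T_{e^*}$ is empty with weight $1$ and a singleton with weight $r$. It is therefore uniform, and so is $T_{e^*}\triangle\{j\}$.

For $e\ne e^*$, the set $T_e$ is uniform given its size, and each size $k\ge2$ has weight at most $\binom rk$. The weight of size one is
\[
\begin{cases}
r,& e\text{ a branch},\\
r-\varphi+r\gamma=r(1-\gamma),& e\text{ and }e^*\text{ spokes},\\
r-\varphi\le r(1-\gamma),& e\text{ a spoke, }e^*\text{ a branch}.
\end{cases}
\]
Thus no nonempty set exceeds its prescribed weight. Replacing $\emptyset$ by dummy sets with suitable probabilities yields exactly the prescribed law, for every $\theta$.

\emph{Rate:} The expected number of rows, multiplied by $2^r$, is
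\[
2^r-1+\varphi+r\gamma+\binom r2\gamma=2^r-1+\frac{r(r+5)}2\gamma .
\]
The corresponding number is $2^r-1-r\gamma$ for each of the $\ell$ leaves at $c$, and $2^r-1$ for every other server. Summing gives \eqref{eq:better}.
\end{IEEEproof}

\begin{remark}
For $r=1$, the first scheme has the SRP and rate $2/N$. Its rate for general $r$ is thus the lifted rate of \cite{Meel}, obtained here with the random sets of \cite{chor,TSC}. Cancellation along a tree is used for paths in \cite{Meel,Kong} and for forests in \cite{NU}. In the second scheme, sums that omit some spokes come from the star schemes of \cite{SGT23,YJ23}, and building side information from single symbols comes from \cite{BUasym}.
\end{remark}

\begin{remark}
Only on forests can the lift be optimal for large $r$. Suppose that $G$ has a cycle of length $g$, and take an SRP scheme for $G$. Every server sends at least half a file. The servers on the cycle send at least $(g+1)/2$ files in total, because the cycle has capacity $2/(g+1)$ \cite{BU19}. So the lift downloads at least $(N+1)(1-2^{-r})$ files. This exceeds $N$ once $2^r>N+1$, while rate $1/N$ is achievable on every multigraph \cite{RTY,Ge}.
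\end{remark}

\section{An Upper Bound on the PIR Capacity}
An \emph{$s$-star cover} of $G$ is a family of vertex-disjoint subgraphs $K_{1,n}$, each with $1\le n\le s$, that covers all vertices.

\begin{theorem}\label{thm:upper}
Let $G$ be any graph with an $s$-star cover.
\begin{itemize}
\item[(a)] If $r\ge2s$, then $1/\Clin(G^{(r)})\ge N(1-2^{-r})$.
\item[(b)] If $r\ge20(s-1)^2$, then
\[
\frac1{\Call(G^{(r)})}\ge N-N\Big(1+\frac{7(s-1)^2}r\Big)2^{-r}.
\]
\item[(c)] If $s\le3$, then $1/\Call(G^{(r)})\ge N(1-2^{-r})$ for all $r\ge1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $G$ be a forest. If $r\ge2\ell+2$, then
\begin{equation}\label{eq:exact}
\Clin(G^{(r)})=\frac1{N(1-2^{-r})}.
\end{equation}
If $r\ge20\ell^2$, then
\[
N\le2^r\Big(N-\frac1{\Call(G^{(r)})}\Big)\le N\Big(1+\frac{7\ell^2}r\Big).
\]
If $\ell\le2$ or $G$ has maximum degree at most three, then $\Call(G^{(r)})$ equals the right side of \eqref{eq:exact} for all $r\ge1$.
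\end{corollary}

\begin{IEEEproof}
We construct an $(\ell+1)$-star cover. A component with two vertices is a star. Root every other component at a vertex that is not a leaf, and repeatedly take an uncovered vertex $v$ closest to the root. If $v$ has leaf children, form a star from $v$ and all of them. Otherwise, pick a child $w$ of $v$, and form a star with center $w$ from $v$ and all leaf children of $w$. After each step, the ancestors and leaf children of covered vertices are covered. So the next $v$ is not a leaf and has no covered descendant, and the process can continue. Each star has at most $\ell+1$ edges, and no more than the maximum degree of $G$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{IEEEproof}

\begin{remark}
The case $s=1$ of Theorem~\ref{thm:upper} is the matching bound of \cite{Meel}. For the star with $n$ leaves, we may take $s=n$, so \eqref{eq:exact} holds for $r\ge2n$ and fails for $r\le2n-6$. Two questions remain open for general forests. We do not decide \eqref{eq:exact} for the seven values $2\ell-5\le r\le2\ell+1$. Nor do we exclude a gain from nonlinear schemes within the error term of Corollary~\ref{cor}.
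\end{remark}

To prove Theorem~\ref{thm:upper}, we build two-server schemes out of the answers in a star. The following terms make this precise.

\begin{definition}
A \emph{view} of $k$ files $W_1,\dots,W_k$ is a random function $X$ of the files, drawn independently of them. We also write $X$ for the value of this function, and always condition entropies on all the functions drawn. Put
\[
h(X)=H(X),\qquad p(X)=\frac1k\sum_{a=1}^kI(X;W_a).
\]
Both depend only on the law of the function. A view is \emph{linear} if the function is always affine. A view $X$ \emph{covers} a view $A$ if the two functions can be coupled so that the value of $X$ determines that of $A$. A pair of views $(A,B)$ is a \emph{two-server scheme} if, for each $j\in[k]$, the two functions can be coupled so that their values determine $W_j$.
\end{definition}

If $(A,B)$ is a two-server scheme, $X$ covers $A$ and $Y$ covers $B$, then gluing the couplings shows that $(X,Y)$ is a two-server scheme. The \emph{restriction} $A'$ is the view of $k-1$ files obtained from $A$ by fixing a uniformly chosen file to a uniform value. We have $h(A')=h(A)-p(A)$, and $(A',B')$ is again a two-server scheme. Define
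\begin{align*}
\sigma(A,B)&=h(A)+h(B)-2(1-2^{-k}),\\
\eta(A,B)&=p(A)+p(B)-2^{1-k}.
\end{align*}
Both vanish for the scheme of \cite{SJ17}, and
\begin{equation}\label{eq:restr}
\sigma(A',B')=\sigma(A,B)-\eta(A,B).
\end{equation}
In the coupling for $W_j$, we have $h(A)+h(B)\ge1+H(A,B|W_j)$. The last entropy is at least the mean of $H(A|W_j)$ and $H(B|W_j)$. Averaging over $j$ gives $\sigma(A,B)\ge\sigma(A',B')/2$. Since $\sigma=0$ when $k=0$, every two-server scheme has $\sigma\ge0$. This is the converse of \cite{SJ17}, which we refine as follows.

\begin{lemma}\label{lem:key}
A two-server scheme on $r$ files satisfies
\begin{equation}\label{eq:key}
\eta\le\frac\sigma t+\xi\,2^{1-r}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] the views are linear, $r\ge3$, $t=(r-2)/2$ and $\xi=0$;
\item[(b)] $t$ is a positive integer, $r\ge20t^2$ and $\xi=7t^2/r$;
\item[(c)] $t=1$ and $\xi=0$.
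\end{itemize}
\end{lemma}

Its proof uses two further lemmas. The first says that two variables with small mutual information cannot share much information about each of many independent files.

\begin{lemma}\label{lem:copy}
Let $X,Y,W_1,\dots,W_k$ be finite random variables, with $W_1,\dots,W_k$ independent. Let $\bar p$ be the average of $I(X,Y;W_a)$ over $a\in[k]$, and let $\kappa$ be the average of
\[
\kappa_a=I(X;W_a)+I(Y;W_a)-I(X,Y;W_a).
\]
For every positive integer $m$,
\begin{equation}\label{eq:copy}
\kappa\le\frac{I(X;Y)}m+\frac{m-1}{2k}\,\bar p .
\end{equation}
If $X$ and $Y$ are affine functions of a set of files that includes $W_1,\dots,W_k$, then $\kappa\le I(X;Y)/k$.
\end{lemma}

\begin{lemma}\label{lem:seq}
Let $(A,B)$ be a two-server scheme on $r$ files, and let $\sigma_i,\eta_i$ be the parameters of its $i$-fold restriction $(A_i,B_i)$. There are numbers $d_i\ge0$ and $x_i\ge-2^{1-r}$, for $0\le i<r$, such that $\sum_id_i=\sigma_0$, $x_0=\eta_0$, and
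\begin{equation}\label{eq:s1}
x_i\le d_i+2^{-i}\eta_i .
\end{equation}
Moreover, for $i\le r-2$ and every positive integer $m$,
\begin{equation}\label{eq:s2}
x_i-x_{i+1}\le\frac{d_i}m+\frac{m-1}{2(r-i-1)}\,(x_{i+1}+2^{1-r}).
\end{equation}
If the views are linear, then also, for $i\le r-2$,
\begin{equation}\label{eq:s3}
(r-i-1)(x_i-x_{i+1})\le d_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:copy}]
In the affine case, identify each variable with its space of linear forms. Mutual information is then the dimension of the intersection, divided by $L$. The space $(X+Y)\cap W_a$ contains $(X\cap W_a)+(Y\cap W_a)$, so $L\kappa_a\le\dim(X\cap Y\cap W_a)$. The spaces $W_a$ are linearly independent, so these dimensions add up to at most $\dim(X\cap Y)$.

In general, draw indices $a_1,\dots,a_m\in[k]$ uniformly and independently, and condition all entropies on them. Given $(X,Y)$, draw $U_b$ from the conditional law of $W_{a_b}$, for $b\in[m]$. Make these draws conditionally independent of each other and of $W_1,\dots,W_k$. Then $(X,Y,U_b)$ has the law of $(X,Y,W_{a_b})$, and $(U_{<b},U_b)$ has the law of $(U_{<b},W_{a_b})$. Hence
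\begin{align*}
I(U_{<b};U_b)&=\frac1k\sum_aI(U_{<b};W_a)
\le\frac1kI(U_{<b};W_{[k]})\\
&\le\frac1kI(U_{<b};X,Y)\le\frac{b-1}k\,\bar p .
\end{align*}
The three inequalities use, in order, the independence of the $W_a$, data processing, and the conditional independence of the copies. With $U=(U_1,\dots,U_m)$, it follows that
\[
\Gamma:=\sum_bH(U_b)-H(U)\le\binom m2\frac{\bar p}k .
\]
Subadditivity of $H(U|X)$ gives $I(X;U)\ge\sum_bI(X;U_b)-\Gamma$, and likewise for $Y$. For the pair $(X,Y)$, the same relation holds with equality. Therefore
\begin{align*}
m\kappa-\Gamma&\le I(X;U)+I(Y;U)-I(X,Y;U)\\
&=I(X;Y)-I(X;Y|U)\le I(X;Y),
\end{align*}
which gives \eqref{eq:copy}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:seq}]
We construct views $X_i,Y_i$ of $k=r-i$ files that cover $A_i,B_i$, respectively, starting from $(X_0,Y_0)=(A,B)$. Choose $j\in[k]$ uniformly and condition on it. Couple $A_i$ and $B_i$ so that they determine $W_j$, then glue $X_i$ to $A_i$ and $Y_i$ to $B_i$. The law of each of these four functions is independent of $j$. Let $Z$ be the pair $(X_i,Y_i)$ with $W_j$ fixed to a uniform value. This is a view of $k-1$ files that covers both $A_{i+1}$ and $B_{i+1}$. Let $X_{i+1}$ and $Y_{i+1}$ both have the law of $Z$. Note that the construction preserves linearity.

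Put $y_i=2^{-i}\sigma(X_i,Y_i)$, $x_i=2^{-i}\eta(X_i,Y_i)$ and $d_i=y_i-y_{i+1}$. Then $x_0=\eta_0$, and $x_i\ge-2^{1-r}$ because $p\ge0$. Since $y_0=\sigma_0$ and $y_r=0$, the $d_i$ add up to $\sigma_0$. As $(X_i,Y_i)$ determines $W_j$, its entropy is $1+h(Z)$, where $h(Z)=1-2^{1-k}+2^iy_{i+1}$. Thus
\begin{equation}\label{eq:J}
I(X_i;Y_i)=h(X_i)+h(Y_i)-1-h(Z)=2^id_i,
\end{equation}
and in particular $d_i\ge0$.

Conditioning on $W_j$ lowers the entropies of $X_i$, $Y_i$ and $(X_i,Y_i)$ by $p(X_i)$, $p(Y_i)$ and $1$, respectively. The same reasoning applies to $A_i$ and $B_i$, so
\begin{align*}
I(X_i;Y_i|W_j)&=I(X_i;Y_i)+1-p(X_i)-p(Y_i),\\
I(A_i;B_i|W_j)&=I(A_i;B_i)+1-p(A_i)-p(B_i).
\end{align*}
By data processing, the first quantity is at least the second. Using \eqref{eq:J} and $I(A_i;B_i)\ge0$, we obtain \eqref{eq:s1}.

Finally, let $k\ge2$. For each choice of $j$ and of the functions, apply Lemma~\ref{lem:copy} to $X_i,Y_i$ and the $k-1$ files other than $W_j$, and then average. For $a\ne j$, we have $I(X_i,Y_i;W_a)=I(X_i,Y_i;W_a|W_j)$, because $W_j$ is determined by $(X_i,Y_i)$ and is independent of $W_a$. The averaged quantities are therefore
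\begin{align*}
\bar p&=p(Z)=2^i(x_{i+1}+2^{1-r}),\\
\kappa&=p(X_i)+p(Y_i)-p(Z)=2^i(x_i-x_{i+1}).
\end{align*}
With \eqref{eq:J}, the two parts of Lemma~\ref{lem:copy} give \eqref{eq:s2} and \eqref{eq:s3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Part (c) follows from \eqref{eq:restr}, since $\sigma(A',B')\ge0$. For the other parts, use Lemma~\ref{lem:seq}, where $\sigma_0=\sigma$ and $\eta_0=\eta$. For $1\le m\le r$, let $\Lambda_m=\sum_{i<m}2^{-i}\eta_i$. By \eqref{eq:restr}, $\eta_i=\sigma_i-\sigma_{i+1}$, so
\begin{equation}\label{eq:Lam}
\Lambda_m=\sigma-\sum_{i=1}^{m-1}2^{-i}\sigma_i-2^{1-m}\sigma_m\le\sigma .
\end{equation}
Summing \eqref{eq:s1} gives
\begin{equation}\label{eq:sumx}
\sum_{i<m}x_i\le\sigma+\Lambda_m .
\end{equation}

\emph{Part (a).} Write $\Lambda=\Lambda_r$. By \eqref{eq:sumx} and \eqref{eq:s3},
\begin{equation}\label{eq:lin}
r\eta=\sum_{i=0}^{r-1}x_i+\sum_{i=0}^{r-2}(r-i-1)(x_i-x_{i+1})\le2\sigma+\Lambda .
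\end{equation}
It suffices to show that $\Lambda\le4\sigma/(r-2)$, since \eqref{eq:lin} then gives $\eta\le2\sigma/(r-2)$. For $3\le r\le6$, this follows from \eqref{eq:Lam}. For $r\ge7$, we use induction on $r$. We have $\Lambda=\eta+\Lambda'/2$, where $\Lambda'$ is the same quantity for $(A',B')$. By the induction hypothesis and \eqref{eq:restr},
\[
\Lambda\le\eta+\frac{2(\sigma-\eta)}{r-3}=\frac{2\sigma+(r-5)\eta}{r-3}.
\]
Bounding $\eta$ by \eqref{eq:lin} yields $(r^2-4r+5)\Lambda\le(4r-10)\sigma$. Since $(4r-10)(r-2)\le4(r^2-4r+5)$, the induction is complete.

\emph{Part (b).} Let $m=4t$, so that $m\le r/5$. Put
\[
\lambda=\frac{m-1}{2(r-m+1)},\qquad P_i=x_i+2^{1-r}\ge0 .
\]
For $i\le m-2$, inequality \eqref{eq:s2} gives $P_{i+1}\ge P_i/(1+\lambda)-d_i/m$. Hence, for $i<m$,
\[
P_i\ge\frac{P_0}{(1+\lambda)^i}-\frac\sigma m\ge(1-i\lambda)P_0-\frac\sigma m .
\]
That is, $\eta\le x_i+i\lambda P_0+\sigma/m$. Average over $i<m$ and use \eqref{eq:sumx} and \eqref{eq:Lam}. With $\zeta=(m-1)\lambda/2$, this gives
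\[
\eta\le\frac{3\sigma}{4t}+\zeta(\eta+2^{1-r}).
\]
Here $\zeta\le m^2/(4(r-m))\le5t^2/r\le1/4$. Solving for $\eta$, we get $\eta\le\sigma/t+\frac43\zeta\,2^{1-r}$, and $\frac43\zeta\le7t^2/r$.
\end{IEEEproof}

We now return to the graph. When the desired file is on another edge, a leaf serves to cancel interference at the center. Its answer and the center's answer then form a single view of small entropy, to which we apply Lemma~\ref{lem:key}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix a PIR scheme and a star of the cover, with center $c$ and $n$ other vertices, which we call its leaves. Let $\Sigma$ be the download from these $n+1$ servers, and put $\delta=2^{-r}$.

Choose a leaf $u$ uniformly, and fix all files outside $W_{cu}$ to uniform values. The answers of $c$ and $u$ become views $A$ and $B$ of the $r$ files $W_{cu}$. By privacy, their laws do not depend on $\theta$. All other answers are now determined by the queries, so reliability for $\theta=(cu,j)$, $j\in[r]$, shows that $(A,B)$ is a two-server scheme. Also,
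\begin{equation}\label{eq:Sig}
\Sigma\ge H(A_c)+n\,h(B).
\end{equation}
If $n=1$, then $\Sigma\ge h(A)+h(B)\ge2(1-\delta)$.

Let $n\ge2$. Choose a leaf $v\ne u$ and an index $j\in[r]$ uniformly, and draw the queries for $\theta=(cv,j)$. Let $D$ be the view of $W_{cu}$ formed by the answers of $c$ and $u$ together. It covers both $A$ and $B$, so $(D,D)$ and $(D,B)$ are two-server schemes. They are linear if the PIR scheme is.

Let $F$ consist of $u,v,j$, the queries, and all files outside $W_{cu}$ and $W_{cv}$. Given $F$, the answers $A_c,A_u,A_v$ determine $W_\theta$, and $A_v$ is a function of $W_{cv}$. By privacy and the symmetry between $u$ and $v$, we have $H(A_u|F)=H(A_v|F)=h(B)$ and $H(A_v|W_\theta,F)=h(B)-p(B)$. Therefore
\begin{align}
&H(A_c)+2h(B)\ge1+H(A_c,A_u,A_v|W_\theta,F)\notag\\
&\quad\ge1+H(A_v|W_\theta,F)+H(A_c,A_u|W_{cv},F)\notag\\
&\quad=1+h(B)-p(B)+h(D).\label{eq:helper}
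\end{align}
Define $\varepsilon,\beta,\tau$ by
\[
h(B)=1-\delta-\varepsilon,\quad p(B)=\delta+\beta,\quad h(D)=1-\delta+\tau .
\]
Then \eqref{eq:Sig} and \eqref{eq:helper} give
\begin{equation}\label{eq:star}
\Sigma\ge(n+1)(1-\delta)+\tau-\beta-(n-1)\varepsilon .
\end{equation}

It remains to bound $\tau-\beta$ from below. In the coupling of $(A,B)$ for a file $W_a$, we have $1=I(A,B;W_a)\le I(A;W_a)+h(B)$. Hence $p(D)\ge p(A)\ge\delta+\varepsilon$. We also have $p(D)\ge p(B)=\delta+\beta$, so Lemma~\ref{lem:key}(c) for $(D,D)$ gives $\tau\ge\beta$.

Let $t\ge1$ and $\xi$ be parameters for which Lemma~\ref{lem:key} applies. Inequality \eqref{eq:key} for $(D,D)$ and for $(D,B)$ gives
\[
\varepsilon\le\frac\tau t+\xi\delta,\qquad
\varepsilon+\beta\le\frac{\tau-\varepsilon}t+2\xi\delta .
\]
Using the second inequality and then the first,
\begin{align}
\tau-\beta&\ge\Big(1-\frac1t\Big)\tau+\Big(1+\frac1t\Big)\varepsilon-2\xi\delta\notag\\
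&\ge\Big(t+\frac1t\Big)\varepsilon-(t+1)\xi\delta .\label{eq:tb}
\end{align}
Suppose that $t+1/t\ge n-1$. In \eqref{eq:star}, use $\tau\ge\beta$ if $\varepsilon\le0$, and use \eqref{eq:tb} if $\varepsilon>0$. In both cases,
\[
\Sigma\ge(n+1)(1-\delta)-(t+1)\xi\delta .
\]
We choose the parameters as follows.
\begin{itemize}
\item For (a), take $t=(r-2)/2\ge n-1$ and $\xi=0$.
\item For (b), take $t=n-1$ and $\xi=7t^2/r$. Then $(t+1)\xi\le7(n+1)(s-1)^2/r$.
\item For (c), take $t=1$ and $\xi=0$, so that $t+1/t=2\ge n-1$.
\end{itemize}
Adding the bounds over the stars of the cover proves the theorem.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, no. 6, 1998.
\bibitem{SJ17} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, 2017.
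\bibitem{RTY} N. Raviv, I. Tamo, and E. Yaakobi, ``Private information retrieval in graph-based replication systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 6, 2020.
\bibitem{BU19} K. Banawan and S. Ulukus, ``Private information retrieval from non-replicated databases,'' arXiv:1901.00004.
\bibitem{Kong} X. Kong, S. Meel, T. J. Maranzatto, I. Tamo, and S. Ulukus, ``New capacity bounds for PIR on graph and multigraph-based replicated storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, no. 1, 2026.
\bibitem{YJ23} Y. Yao and S. A. Jafar, ``The capacity of 4-star-graph PIR,'' in \emph{IEEE ISIT}, 2023.
\bibitem{SGT23} B. Sadeh, Y. Gu, and I. Tamo, ``Bounds on the capacity of private information retrieval over graphs,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 18, 2023.
\bibitem{Ge} G. Ge, H. Wang, Z. Xu, and Y. Zhang, ``Private information retrieval over graphs,'' arXiv:2509.26512.
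\bibitem{Meel} S. Meel, X. Kong, T. J. Maranzatto, I. Tamo, and S. Ulukus, ``Private information retrieval on multigraph-based replicated storage,'' in \emph{IEEE ISIT}, 2025, arXiv:2501.17845.
\bibitem{SK} V. Shanbhag and P. Krishnan, ``Private information retrieval for graph-based replication with minimal subpacketization,'' arXiv:2601.09957.
\bibitem{JJ} Z. Jia and S. A. Jafar, ``On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph based replicated storage,'' arXiv:1904.05906.
\bibitem{BUasym} K. Banawan and S. Ulukus, ``Asymmetry hurts: Private information retrieval under asymmetric traffic constraints,'' arXiv:1801.03079.
\bibitem{SJmulti} H. Sun and S. A. Jafar, ``Multiround private information retrieval: Capacity and storage overhead,'' arXiv:1611.02257.
\bibitem{TSCstorage} C. Tian, H. Sun, and J. Chen, ``A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems,'' arXiv:2301.02155.
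\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.
\bibitem{Matus} F. Mat\'u\v{s}, ``Infinitely many information inequalities,'' in \emph{IEEE ISIT}, 2007.
\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 11, 2019.
\bibitem{NU} M. Nomeir and S. Ulukus, ``Quantum private information retrieval on forests,'' arXiv:2611.03558.
\end{thebibliography}
\end{document}
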